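# Weight decay in two-layer ReLU networks: Gaussian equivalence and exact learning curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2020, Bubeck, Eldan, Lee and Mikulincer showed that a two-layer ReLU network needs total weight about $\sqrt n$ to memorize $n$ random labels. At this scale the usual norm-based generalization bounds are vacuous. We determine what the trained network does there.

Consider a global minimizer of the square loss with weight decay, with both layers trained, on $n\gg d$ uniform points of the sphere in $\mathbb R^d$. We prove that its training error, its total weight and the distribution of its test error are asymptotically those of a denoising problem in Gaussian white noise. The targets covered include all networks of small weight, and random teachers of width $\asymp d$ observed through $\asymp d^2$ samples. For $n\asymp d^k$ with $k\ge3$, we solve the denoising problem in terms of the ground state energy of a spherical spin glass. This gives exact learning curves and proves multiple descent for fully trained networks.

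## 1 Introduction

A two-layer ReLU network on the unit sphere $\mathbb S\subset\mathbb R^d$ is a function
$$f(x)=\sum_\ell a_\ell\,\mathrm{ReLU}(w_\ell\cdot x+b_\ell).$$
Its *total weight* $\mathbf W(f)$ is the least value of $\sum_\ell|a_\ell|\sqrt{|w_\ell|^2+b_\ell^2}$ over all representations, where integrals are allowed as well as sums. We write $\|\cdot\|$ for the norm of $L^2(\mathbb S)$ under the uniform probability measure.

The data are independent pairs $(x_i,y_i)_{i\le n}$, with $x_i$ uniform on $\mathbb S$ and $y_i=f^*(x_i)+z_i$. The noise $z_i\sim N(0,\sigma^2)$ is independent of $x_i$. We study any measurably chosen minimizer $\hat f$ of
$$L(f)=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\frac{\lambda}{\sqrt n}\mathbf W(f).\tag{1}$$
By homogeneity and Carathéodory's theorem, this is ordinary weight decay on all parameters, at any width larger than $n$. Throughout, $\sigma,\lambda>0$ are fixed, $d\to\infty$, $n/d\to\infty$ and $n\le e^d$.

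**The scale of memorization.** Bubeck, Eldan, Lee and Mikulincer [BELM20] proved that approximately memorizing random labels costs total weight $\sqrt n$, up to logarithms. Thus (1) is the scaling in which the network can fit a constant share of the noise. They observed that weight $\sqrt n$ gives no generalization guarantee. They also asked what happens on structured data, with the experiments of [ZBHRV17] in mind.

We treat a class of *admissible* targets (Definition 2), which contains the following examples.

- **(A)** Any $f^*$ with $\mathbf W(f^*)=o(\sqrt n)$, or within $o(1)$ of such a function in $L^2$. This includes every fixed Lipschitz function of finitely many coordinates of $\sqrt d\,x$.
- **(B)** A target of type (A) plus a uniformly random spherical harmonic of degree $k$ and fixed norm $\kappa$, when $n=O(d^k)$.
- **(C)** The teacher $\sqrt{d/m}\sum_{\ell\le m}(-1)^\ell\,\mathrm{ReLU}(u_\ell\cdot x)$ with independent uniform $u_\ell\in\mathbb S$, when $m\asymp d$ is even and $n\asymp d^2$.

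**Main contribution: the white noise network.** Let $G$ be white noise, that is, the centered Gaussian process with $\mathbb E\,G(f)G(f')=\mathrm{Cov}(f(x),f'(x))$. Take $G$ independent of everything else, and set
$$\tau(f)=\sqrt{\sigma^2+\|f-f^*\|^2},\qquad \rho(f)=\tau(f)-\frac{G(f)}{\sqrt n},$$
$$\tilde L(f)=\frac12\rho(f)_+^2+\frac\lambda{\sqrt n}\mathbf W(f).$$
This convex functional involves no data. We call its minimizer $\tilde f$ the *white noise network*.

**Theorem 1.** *Let $f^*$ be admissible. Let $\varphi$ be continuous with $|\varphi(t)|\le C(1+|t|^q)$ for some $q<2$, and let $Z\sim N(0,1)$. Then each of the following tends to zero in probability:*
$$\frac1n\sum_i(y_i-\hat f(x_i))^2-\rho(\tilde f)^2,\qquad \frac{\mathbf W(\hat f)-\mathbf W(\tilde f)}{\sqrt n},$$
$$\mathbb E_x\,\varphi\big(\hat f(x)-f^*(x)\big)-\mathbb E_Z\,\varphi\big(\|\tilde f-f^*\|Z\big).$$

With $\tau=\tau(\tilde f)$ and $\rho=\rho(\tilde f)$, the function $\tilde f$ also minimizes
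$$\tfrac12\|f-f^*\|^2-\tfrac{\tau}{\sqrt n}G(f)+\tfrac{\lambda\tau}{\rho\sqrt n}\mathbf W(f).$$
Training is therefore equivalent to denoising $f^*$ at a self-consistent noise level, as for the Lasso with Gaussian design.

**An explicit learning curve.** For a polynomial $\xi$ with nonnegative coefficients and $\xi(0)=\xi'(0)=0$, put
$$\mathcal Q(\xi)=\inf_\phi\frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big),$$
where $\phi$ ranges over positive, nonincreasing, concave functions. For a power series, take the limit over its truncations.

Let $a_j(b)$ be the coefficients of $\mathrm{ReLU}(\cdot+b)$ in the orthonormal Hermite basis. Define a norm on $\mathbb R^2$ by
$$\mathcal E_k(p,q)=\sup_b\ \mathcal Q\Big(p^2a_k(b)^2t^k+q^2\sum_{j>k}a_j(b)^2t^j\Big),$$
and let $\mathcal N_k$ be the dual norm. Let $N_k\sim d^k/k!$ be the dimension of the space of spherical harmonics of degree $k$.

**Theorem 2.** *Let $k\ge3$ and $n/N_k\to\alpha\in(0,\infty)$, and let $f^*$ be of type (B) with $\kappa\ge0$. The function*
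$$\frac12\Big(\sqrt{\sigma^2+(\kappa-t_1)^2+t_2^2}-\frac{t_2}{\sqrt\alpha}-t_3\Big)_+^2+\lambda\,\mathcal N_k\Big(\sqrt{\tfrac{t_1^2+t_2^2}{\alpha}},\,t_3\Big)\tag{2}$$
*has a unique minimizer $t\in\mathbb R^3$. The two terms of $L(\hat f)$ converge in probability to the two terms of (2) at $t$. The law of $\hat f(x)-f^*(x)$ converges, in the sense of Theorem 1, to the centered Gaussian of variance*
$$R_k(\alpha)=(\kappa-t_1)^2+t_2^2.$$

Taking $f^*=0$ and varying $\lambda$ gives the exact tradeoff between total weight and accuracy when memorizing Gaussian labels at these sample sizes.

Theorem 2 also shows that more data can hurt, even when the target is a single neuron. Put $E_k=\mathcal E_k(1,1)$, so that $\mathcal E_k(0,1)=E_{k+1}$. These numbers are positive, and they tend to zero by Lemmas 1 and 8. Hence $E_k>E_{k+1}$ for infinitely many $k$.

**Corollary 1 (multiple descent).** *Let $\kappa=0$, $k\ge3$, $E_k>E_{k+1}$ and $\lambda<\sigma E_k$. Then $R_k(\alpha)>0$ for every $\alpha$, and $R_k(\alpha)\to0$ both as $\alpha\to0$ and as $\alpha\to\infty$. In particular, the number of peaks is unbounded as $\lambda\to0$.*

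*Proof.* Here $t_1=0$. Suppose that $t_2=0$, and let $\rho$ be the bracket in (2). Optimality gives $\rho\,(1,1)\in\lambda\,\partial\mathcal N_k(0,t_3)$. If $t_3=0$, this says $\sigma E_k\le\lambda$. If $t_3\ne0$, it says $\rho E_k=\lambda=\rho E_{k+1}$. Both are excluded.

The penalty is at most $\sigma^2/2$, so $t_2^2=O(\alpha)$. Comparison with the point $(0,0,t_3)$ gives $\sqrt{\sigma^2+t_2^2}-t_2/\sqrt\alpha\le\sigma$, so $t_2^2=O(1/\alpha)$ as $\alpha\to\infty$. ∎

**Why a trained network is Gaussian.** Universality arguments need $f(x)$ to be nearly Gaussian for the candidate functions $f$. This fails badly on the set of networks of weight $\sqrt n$. A failure shows up as a correlation between a coefficient tensor of $f$ and a product $P\otimes Q$.

The weight bound forces one of the two factors to be describable in $o(n)$ bits. On the other hand, a convex problem whose value concentrates at speed $n$ cannot single out a symmetry-breaking object of such low complexity. Section 4 makes this precise.

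**Scope.** The results concern global minimizers and say nothing about training dynamics. Interpolation is reached only by sending $\lambda\to0$ after $d\to\infty$. Theorem 1 covers the clipped square loss and every $L^q$ error with $q<2$, but we do not prove convergence of the unclipped second moment. It applies at $n\asymp d^2$, where we do not derive a formula like (2).

## 2 Related works

**Total weight and memorization.** The convex formulation (1) comes from [BLVDM06, Bac17], and the order $\sqrt n$ from [BELM20]. Overfitting by minimum-norm ReLU networks was analyzed for $d=1$ and for $d\gg n$ in [KYS23, JVS24]. Linear models with general norms are treated in [KZSS21, BS26, KP26].

**Exact asymptotics.** The model for Theorem 1 is the analysis of the Lasso in [BM12]. Exact curves and multiple descent are known when the features are fixed [LRZ20, MM22, XHMLP22]. Among results with trained features, the closest we know is [ETZK25], which treats weight decay for the quadratic activation through matrix sensing. For general activations, physics methods have been applied to Bayes-optimal learning of wide teachers [BCNPS25] and to training dynamics [MU25]. We know of no earlier proof of exact asymptotics for (1).

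**Universality.** The theorems of [HL23, MS22] rest on a central limit theorem over a set of parameters containing the optimizer. Our swapping argument is theirs. The new step is to produce such a set when the features are trained. The central limit theorem itself is due to [NP05, PT05], and its formulation through flattenings follows [DS14]. We also use the greedy decomposition of [FK99], Maurey's sampling method, and the margin argument of [SFBL98].

**Spin glasses.** The formula for $\mathcal Q$ is from [CS17, JT17]. Disorder chaos and the abundance of nearly orthogonal near-maximizers are studied in [Cha14, CS17, Eld20, HS23]. We need sharper estimates and prove them in Section 6. The log-convexity step used there is borrowed from [Cha14, Eld20].

## 3 Elementary results on total weight

Constants $C,c>0$ never depend on $d$, and "whp" means with probability tending to one. We write $\|f\|_n^2=\frac1n\sum f(x_i)^2$ and $B=\sqrt{n/d}$.

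Let $\mathcal D$ be the set of neurons $\pm\mathrm{ReLU}(w\cdot x+b)$ with $|w|^2+b^2\le1$. For a large constant $A$, let $\mathcal K=\{f:\mathbf W(f)\le A\sqrt n\}$. Let $\Pi_j$ project onto the harmonics of degree $j$. Then $G(f)=\sum_{j\ge1}\langle g_j,\Pi_jf\rangle$ for independent standard Gaussian vectors $g_j$.

**Lemma 1.** *For $t\le1$, let $\mathcal D_t$ consist of the differences of two neurons of equal sign with $|w-w'|\le t$ and $|b-b'|\le t/\sqrt d$. Let $\epsilon_i$ be random signs. Then:*

1. *$\mathbb E\sup_{\mathcal D}G\le C$, and $\sup_{\mathcal D}G\le C$ whp.*
2. *$\mathbb E\sup_{\mathcal D_t}G$ and $\mathbb E\sup_{h\in\mathcal D_t}n^{-1/2}\sum\epsilon_ih(x_i)$ are at most $C\sqrt t$.*
3. *$\mathbb E\sup_{\psi\in\mathcal D}G(\Pi_{>D}\psi)\le CD^{-1/4}$.*

*Proof.* The sub-Gaussian norm of a difference of two neurons of equal sign is at most $C(|w-w'|/\sqrt d+|b-b'|)$. So $\mathcal D$ is covered by $(C/t)^{2d}$ balls of radius $t/\sqrt d$, and Dudley's integral up to that radius is at most $C\sqrt t$. Since $|\nabla\psi|\le1$, we have $\mathrm{Var}\,\psi\le2/d$ and $\|\Pi_{>D}\psi\|^2\le1/(Dd)$. The claims follow from Dudley's bound and Gaussian concentration. ∎

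Write $\Pi_jf(x)=c_{j,d}\langle f^{(j)},x^{\otimes j}\rangle$, where $f^{(j)}$ is a symmetric traceless tensor and $c_{j,d}\sim\sqrt{d^j/j!}$ makes the correspondence isometric. For a neuron with $w=|w|u$ and fixed $j\ge1$, the tensor is a multiple of the traceless part of $u^{\otimes j}$:
$$\psi^{(j)}=a\Big(u^{\otimes j}+\sum_{i\ge1}O_j(d^{-i})\,\mathrm{Sym}(u^{\otimes(j-2i)}\otimes I^{\otimes i})\Big),\qquad|a|\le\frac{C|w|}{\sqrt d}.\tag{3}$$
The sum in (3) has norm $O(d^{-1/2})$.

For $j\ge2$, let $\|F\|_{\rm flat}$ be the maximum of $\langle F,P\otimes Q\rangle$ over unit tensors $P,Q$ of positive orders adding up to $j$.

**Definition 1.** A sequence of sets $\mathcal C_d\subset L^2(\mathbb S)$ is *tame* if the following hold, with all suprema over $f\in\mathcal C_d$:

- $\sup\|f\|=O(1)$ and $\sup|\mathbb E_xf|\to0$;
- $\lim_{D\to\infty}\limsup_d\sup\|\Pi_{>D}f\|=0$;
- $\sup\|f^{(j)}\|_{\rm flat}\to0$ for each $j\ge2$.

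A random function is tame if it lies whp in a deterministic tame sequence.

Sums, multiples and closed convex hulls of tame sequences are tame.

**Lemma 2.** *Fix $r$. Uniformly over $h_1,\dots,h_r$ in a tame sequence, the bounded Lipschitz distance between the laws of $(h_a(x))_a$ and $(G(h_a))_a$ tends to zero. The variables $h(x)^2$ are asymptotically uniformly integrable.*

*Proof.* By Cramér–Wold it suffices to treat one function $h$, which we may truncate at a fixed degree. Write $x=g/|g|$ with $g$ standard Gaussian. Then
$$\Pi_jh(x)=(1+o_P(1))\langle h^{(j)},g^{\otimes j}\rangle/\sqrt{j!}.$$
This polynomial lies in the $j$-th Wiener chaos because $h^{(j)}$ is traceless. Every nontrivial contraction of $h^{(j)}$ with itself has norm at most $\|h^{(j)}\|_{\rm flat}\|h\|\to0$. By [NP05, PT05], finitely many chaos variables with convergent covariances and vanishing contractions are asymptotically jointly Gaussian. Second moments also match, which gives uniform integrability. ∎

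**Definition 2.** A target, independent of the $x_i$ and $z_i$, is *admissible* if $f^*=f_0+\zeta+e$, where $\mathbf W(f_0)/\sqrt n\to0$ and $\|e\|\to0$ in probability, and:

- $\zeta$ is tame, $\|\zeta\|\le C$, and the law of $\zeta$ is invariant under rotations and change of sign;
- for every $\delta>0$ there is $c>0$ such that, for large $d$, every $1$-Lipschitz $\Phi:L^2\to\mathbb R$ satisfies $\mathbb P(|\Phi(\zeta)-\mathbb E\Phi(\zeta)|>\delta)\le e^{-cn}$.

Appendix B verifies this for (A)–(C). Next we record the basic properties of the white noise network.

**Lemma 3.** *Suppose $\|f^*\|\le C$ and $\sup_{\mathcal D}G\le C$. Then $\|f\|$ and $\mathbf W(f)/\sqrt n$ are bounded on sublevel sets of $\tilde L$, and $\tilde\rho=\rho(\tilde f)\ge c$. For every $f$,*
$$\tilde\rho\,\rho(f)-\tfrac12\tilde\rho^2+\tfrac\lambda{\sqrt n}\mathbf W(f)\ge\min\tilde L.\tag{4}$$
*For $\|f\|\le K$,*
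$$\tilde L(f)\ge\min\tilde L+\tfrac12(\rho(f)_+-\tilde\rho)^2+c_K\|f-\tilde f\|^2.\tag{5}$$

*Proof.* The first claim follows from $|G(f)|\le C\mathbf W(f)$, and a minimizer exists by compactness. Let $\gamma=G(\tilde f)/\sqrt n$. Differentiating $\tilde L(t\tilde f)$ at $t=1$ gives
$$\lambda\gamma/C\le\lambda\mathbf W(\tilde f)/\sqrt n\le\tilde\rho_+(\gamma+\|f^*\|).$$
Either $\tilde\rho\ge\sigma/2$ or $\gamma\ge\sigma/2$, so $\tilde\rho\ge c$.

By first-order optimality, $\tilde f$ minimizes the convex left side of (4), which proves (4). That function is strongly convex on bounded sets. Moreover, $\tilde L$ exceeds it by at least $\frac12(\rho(f)_+-\tilde\rho)^2$. This gives (5). ∎

Finally, we need an a priori bound, proved in Appendix A.

**Lemma 4.** *For every $A$ and $q<2$ there is $K$ such that, whp, every $f\in\mathcal K$ with $\|f\|_n\le A$ satisfies $\|f\|_{L^q}\le K$.*

## 4 The tame network

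We now show that symmetric convex problems over $\mathcal K$ have tame near-minimizers. It will be necessary to keep track of the neurons as well as the function. For a probability measure $\nu$ on the parameters $(\pm,w,b)$ of $\mathcal D$, put
$$f_\nu=A\sqrt n\int\psi\,d\nu,\qquad\Sigma_\nu=\int ww^\top d\nu,\qquad P(\nu)=\lambda A\int\sqrt{|w|^2+b^2}\,d\nu.$$
For $f\in\mathcal K$, the penalty $\lambda\mathbf W(f)/\sqrt n$ is the least $P(\nu)$ with $f_\nu=f$. Whenever an objective is evaluated at a measure, $P(\nu)$ replaces the penalty.

A sequence of sets of measures is *tame* if the functions $f_\nu$ form a tame sequence and $\sup\|\Sigma_\nu\|_{\rm op}\to0$.

Let $\mathcal M_0$ be a compact convex set of measures. Let $J$ be a random continuous convex function on it. Assume that $\mathcal M_0$ and the law of $J$ are invariant under rotations and change of sign.

Call $J$ *stable* if for every $\delta>0$ there is $c(\delta)>0$ with the following property. For large $d$ and every deterministic, proper, lower semicontinuous $\Gamma:\mathcal M_0\to[0,\infty]$, the variable $m=\inf(J+\Gamma)$ satisfies
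$$\mathbb P(m\le\mathbb Em-\delta)\le e^{-c(\delta)n},\qquad\mathbb E|m-\mathbb Em|\le\delta.$$

**Theorem 3.** *If $J$ is stable, then for every $\delta>0$ there is a tame sequence of compact convex sets $\mathcal M\subset\mathcal M_0$ such that $\inf_{\mathcal M}J\le\inf J+\delta$ whp.*

Call a random element $V$ of a Hilbert space *rigid* if there are events $\Omega$, holding whp, with the following property. For each $\eta>0$ there is $c>0$ such that, for large $d$ and all $1$-Lipschitz $\Phi$,
$$\mathbb P\big(\Omega,\ \Phi(V)\ge\operatorname{med}\Phi(V)+\eta\big)\le e^{-cn}.$$
Put $V_\nu=(f_\nu,\Sigma_\nu)$, with the Frobenius norm on the second factor. Theorem 3 rests on three statements.

**Lemma 5.** *Let $J$ be stable and let $T$ be a bounded linear operator on $L^2$. If $\{Tf_\nu:\nu\in\mathcal M_0\}$ is covered by $e^{c(\delta)n/2}$ balls of radius $R$, then for large $d$,*
$$\mathbb E\inf_{\|Tf_\nu\|\le R}J\le\mathbb E\inf J+2\delta.$$

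**Lemma 6.** *Let $J$ be stable and $\epsilon>0$. If $\nu$ minimizes $J(\nu)+\epsilon\|V_\nu\|^2$, then $V_\nu$ is rigid.*

**Proposition 1.** *Let $f\in\mathcal K$ be rigid, with $\|f\|\le K$ whp and with law invariant under rotations and change of sign. Then $f$ is tame.*

*Proof of Theorem 3.* By Lemma 1 and Sudakov's inequality, $\mathcal K$ is covered by $Cn\,e^{CA^2n/R^2}$ balls of radius $R\ge1$. The factor $Cn$ accounts for constant functions. Lemma 5 therefore gives a constant $R$ such that $\inf_{\|f_\nu\|\le R}J\le\inf J+\delta/2$ whp.

Take $\epsilon=\delta/(2R^2+2)$ and let $\nu$ be as in Lemma 6. Then $J(\nu)+\epsilon\|V_\nu\|^2\le\inf J+\delta$ whp, so $V_\nu$ is bounded whp. It is unique by strict convexity, so its law is invariant. By Proposition 1, $f_\nu$ is tame.

For a fixed unit vector $v$, invariance gives $\mathbb E\,v^\top\Sigma_\nu v\le1/d$. Rigidity and a net of size $9^d=e^{o(n)}$ then give $\|\Sigma_\nu\|_{\rm op}\to0$ in probability. So $\nu$ lies whp in a tame sequence, and we take its closed convex hull. ∎

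### 4.1 Convexity and concentration

*Proof of Lemma 5.* Suppose the infimum of $J$ over the preimage of each ball had mean larger than $\mathbb E\inf J+2\delta$. A union bound would give $\inf J>\mathbb E\inf J+\delta$ whp, contradicting stability. So some ball has mean at most $\mathbb E\inf J+2\delta$, and by symmetry so does its negative. The midpoint of the two minimizers satisfies $\|Tf_\nu\|\le R$, and convexity concludes the proof. ∎

*Proof of Lemma 6.* Let $m$ be the minimum, and let $\Omega=\{m\le\mathbb Em+o(1)\}$ with a slowly vanishing error. Let $m'$ be the minimum over the deterministic set of $\nu'$ with $\Phi(V_{\nu'})\ge\operatorname{med}\Phi(V_\nu)+\eta$. We may assume this set is nonempty.

Always $m'\ge m$. With probability at least $1/2$ we have $\Phi(V_\nu)\le\operatorname{med}\Phi(V_\nu)$, and then strong convexity gives $m'\ge m+\epsilon\eta^2$. Hence $\mathbb Em'\ge\mathbb Em+\epsilon\eta^2/2$. On the event in the definition of rigidity, $m'=m\le\mathbb Em'-\epsilon\eta^2/4$. By stability this has probability at most $e^{-cn}$. ∎

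### 4.2 Eliminating product structure

*Proof of Proposition 1.* **Mean and high degrees.** For a fixed unit $h$, the variable $\langle f,h\rangle$ is symmetric. So $\mathbb P(\Omega,\ |\langle f,h\rangle|>\eta)\le2e^{-cn}$. Taking $h=1$ controls the mean.

By Lemma 1 and Sudakov's inequality, $\Pi_{>D}\mathcal K$ has an $\eta$-net of size $\exp(CA^2n/(\eta^2\sqrt D))$. This is at most $e^{cn/2}$ for large $D$. A union bound over the normalized net points gives $\|\Pi_{>D}f\|\le3\eta$ whp.

**Flattenings.** Let $F=f^{(j)}$. The tensor $d^{-i}I^{\otimes i}$ is an average of unit rank-one tensors. So (3) expresses $F$ as a mixture of unit rank-one tensors with total coefficient at most $CB$. Let $\|\cdot\|_{\rm inj}$ denote the largest correlation with a unit rank-one tensor. Then
$$\langle F,P\otimes Q\rangle\le CB\,\|P\|_{\rm inj}\|Q\|_{\rm inj}.\tag{6}$$

Given a unit tensor $P$, repeatedly subtract its projection on a unit rank-one tensor with correlation above $B^{-2/3}$. Each step lowers the squared norm by at least $B^{-4/3}$. We obtain $P=P_1+P_2$, where:

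- $\|P_2\|\le1$ and $\|P_2\|_{\rm inj}\le B^{-2/3}$;
- $\|P_1\|\le2$, and $P_1$ is a sum of at most $B^{4/3}$ rank-one tensors of norm at most one.

Decompose $Q$ in the same way, and write $F\cdot P_1$ for the contraction. By (6),
$$\langle F,P\otimes Q\rangle\le\|F\cdot P_1\|+\|F\cdot Q_1\|+CB^{-1/3}.$$
The possible $P_1$ of a given order $l$ have an $o(1)$-net of size $\exp(CB^{4/3}d\log B)$. Since $n=B^2d$, this is $e^{o(n)}$.

For fixed $P_1$, the contraction depends only on its symmetric traceless part. That part lies in an irreducible representation of dimension $N_l\ge d$. By Schur's lemma, the average of $\|F\cdot P_1\|^2$ over rotations of $F$ is at most $4\|F\|^2/d$. So the median of $\|F\cdot P_1\|$ tends to zero, uniformly in $P_1$. Rigidity and a union bound give $\|F\|_{\rm flat}\to0$ in probability.

A diagonal argument now produces a deterministic tame sequence containing $f$ whp. ∎

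## 5 The white noise network

Theorem 1 follows from matching bounds on the value of (1). The lower bound also shows that few residuals are close to zero.

**Proposition 2.** *For an admissible target, there is a bounded deterministic sequence $v$ with $\min\tilde L=v+o_P(1)$ such that the following hold.*

*(a) There is $C$ such that for every $\eta\in(0,1)$, whp,*
$$L(\hat f)\ge v+\frac{\eta^2}{2n}\#\{i:|y_i-\hat f(x_i)|\le\eta\}-C\eta^3.$$

*(b) For every $\epsilon>0$ there is a compact set $\mathcal F$ of networks, depending only on the target, with*
$$\mathbb E\big[1\wedge(\min\nolimits_{\mathcal F}L-v)_+\big]\le\epsilon+o(1).$$
*Whp, $\mathcal F-f^*$ is contained in a deterministic tame sequence, and every $f\in\mathcal F$ satisfies $\big|\|f-f^*\|-\|\tilde f-f^*\|\big|\le\epsilon$.*

We will use the following reduction. After a translation by $f_0$, the objectives for $f^*$ and for $\zeta$ differ by $o_P(1)$, uniformly on sublevel sets. By (5), their white noise networks then have asymptotically the same error, the same $\rho$, and hence the same $\mathbf W/\sqrt n$.

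*Proof of Theorem 1.* **Weight and training error.** Proposition 2 gives $\min L-\min\tilde L\to0$ in probability for each fixed $\lambda$. A white noise minimizer at $\lambda\pm\delta$ is an $O(\delta)$-approximate minimizer at $\lambda$. By (5), its $\rho$, and therefore its $\mathbf W/\sqrt n$, moves by $O(\sqrt\delta)$. Thus
$$\min\tilde L_{\lambda\pm\delta}=\min\tilde L_\lambda\pm\delta\,\mathbf W(\tilde f)/\sqrt n+O(\delta^{3/2})+o_P(1).$$
Compare this with $\min L_{\lambda\pm\delta}\le\min L_\lambda\pm\delta\,\mathbf W(\hat f)/\sqrt n$ and let $\delta\to0$. This identifies the weight, and hence the training error.

**Test error.** Add a sample $(x_0,y_0)$ and consider
$$L^+(f)=\tfrac12\sum_{i=0}^n(y_i-f(x_i))^2+\lambda\sqrt n\,\mathbf W(f).$$
Proposition 2 applies to $L^+/(n+1)$, since the normalizations change by $1+o(1)$.

Let $r$ and $r'$ be the residual vectors of the minimizers of $L^+$ over all networks and over $\mathcal F$. They are the gradients in $y$ of the two minimum values, so they are almost surely unique. Convexity of the unconstrained problem gives
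$$\tfrac12|r-r'|^2\le\min\nolimits_{\mathcal F}L^+-\min L^+.$$
By exchangeability and Proposition 2,
$$\mathbb E\big[1\wedge|r_0-r_0'|\big]\le C\sqrt\epsilon+o(1),\qquad\mathbb P(|r_0|\le\eta)\le C\eta+o(1).\tag{7}$$

Now fix everything except $z_0=t$. Denote the two minimum values by $m(t)$ and $m_{\mathcal F}(t)$. They are locally Lipschitz, with derivatives $r_0(t)$ and $r_0'(t)$ almost everywhere, and $m$ is convex.

Let $f_1$ minimize $L$ over $\mathcal F$ on the original $n$ samples. The extra sample costs nothing when it is predicted exactly. So $m$ and $m_{\mathcal F}$ are minimized respectively at
$$a=\hat f(x_0)-f^*(x_0),\qquad a'=f_1(x_0)-f^*(x_0).$$
Also $|r_0(t)|\le|t-a|$ and $|r_0'(t)|\le|t-a'|$.

Suppose $|a|,|a'|\le R$, and let $I$ be the interval between $a$ and $a'$. Since $m_{\mathcal F}(a')\le m_{\mathcal F}(a)$,
$$\int_I|r_0|\,dt=m(a')-m(a)\le\int_{-R}^R|r_0-r_0'|\,dt.$$
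It follows that
$$|a-a'|\le\mathrm{Leb}\{|t|\le R:|r_0(t)|\le\eta\}+\frac1\eta\int_{-R}^R|r_0-r_0'|\,dt.$$
The density of $z_0$ is bounded below on $[-R,R]$, so (7) gives
$$\mathbb E\big[|a-a'|\,\mathbf 1_{|a|,|a'|\le R}\big]\le C_R(\eta+\sqrt\epsilon/\eta)+o(1).$$

The variable $a$ is tight by Lemma 4 applied to $\hat f-f_0$. The variable $a'$ is tight by Proposition 2(b), uniformly in $\epsilon\le1$. Choosing $R$ large, then $\eta$ small, then $\epsilon$ small, we make $\hat f(x_0)-f_1(x_0)$ arbitrarily small in probability.

By Lemma 2, the law of $f_1(x_0)-f^*(x_0)$ given the data is asymptotically a centered Gaussian. Its standard deviation is within $\epsilon$ of $\|\tilde f-f^*\|$. This proves the claim for bounded Lipschitz $\varphi$. Lemma 4 supplies the uniform integrability needed for general $\varphi$. ∎

### 5.1 Exchanging the data for Gaussian measurements

For a loss $\ell$, put
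$$L_\ell(f)=\frac1n\sum_i\ell\big(z_i-(f-f^*)(x_i)\big)+\frac\lambda{\sqrt n}\mathbf W(f).$$
Define $L^G_\ell$ by replacing each evaluation $h(x_i)$ with $G_i(h)$, for independent copies $G_i$ of $G$. We omit the subscript for $\ell(t)=t^2/2$.

**Lemma 7.** *Let $f^*$ be deterministic and tame, and let $\mathcal M$ be a tame sequence of nonempty sets of measures. Let $\ell$ be Lipschitz and bounded below, and let $\epsilon>0$. There is a tame sequence of compact sets $\mathcal F\subset2\mathcal K$, each element of which is within $\epsilon$ of some $f_\nu$ with $\nu\in\mathcal M$, such that for large $d$*
$$\mathbb E\inf_{\mathcal F}L^G_\ell\le\mathbb E\inf_{\mathcal M}L_\ell+\epsilon,\qquad\mathbb E\inf_{\mathcal F}L\le\mathbb E\inf_{\mathcal M}L^G+\epsilon.$$

*Proof.* **Smoothing.** Given $\nu$, define $\nu'$ as follows. Replace the direction of $w$ by a uniform point of the cap of radius $t/2$ around it. Round $|w|$ and $b$ toward zero to multiples of $1/n$. Let $\Lambda$ be the uniform measure on signs, directions and grid values. Since $n\le e^d$, the density of $\nu'$ with respect to $\Lambda$ is at most $e^{C_td}$.

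Averaging over caps multiplies $\Pi_j$ by a number in $[-1,1]$ that equals $1-O_j(t^2)$. Rounding changes $f_\nu$ by $O(n^{-1/2})$. Hence the measures $\nu'$ are tame, and
$$\lim_{t\to0}\limsup_d\ \sup_{\mathcal M}\|f_\nu-f_{\nu'}\|=0.$$

The difference $h=f_\nu-f_{\nu'}$ lies in $A\sqrt n\,\overline{\mathrm{conv}}\,\mathcal D_t$. By Lemma 1, symmetrization and contraction,
$$\mathbb E\sup_{\mathcal M}\frac1n\sum_i|h(x_i)|\le\sup\|h\|+C\sqrt t.$$
By Lemma 1, Chevet's inequality and Gaussian concentration,
$$\mathbb E\sup_{\mathcal M}\frac1n\sum_iG_i(h)^2\le C\sup\|h\|^2+Ct.$$

**Sampling.** Draw $M=\lceil Kn/d\rceil$ neurons $\omega=(\psi_a)_{a\le M}$ from $\nu'$, and put
$$f_\omega=\frac{A\sqrt n}M\sum_a(\psi_a-\mathbb E_x\psi_a),\qquad N=f_\omega-(f_{\nu'}-\mathbb E_xf_{\nu'}).$$
We record four estimates, all uniform in $\nu\in\mathcal M$.

1. $\mathbb E_\omega\|\nabla N\|^2/d\le A^2/K$. This quantity controls both $\|N\|^2$ and $D\|\Pi_{>D}N\|^2$.
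2. $\mathbb E_\omega\|N^{(j)}\|_{\rm flat}\to0$ for each $j\ge2$.
3. Under either design, the mean square of the $n$ measurements of $N$ has $\omega$-expectation at most $A^2S/K$. Here $S$ is $d$ times the largest mean square of the measurements of a centered neuron, and $\mathbb ES\le C$.
4. $\lambda\mathbf W(f_\omega)/\sqrt n\le P(\nu)+o_P(1)$.

Estimates 1 and 3 are variance computations. The bound on $\mathbb ES$ follows from $\mathbb E\|\sum x_ix_i^\top\|_{\rm op}\le Cn/d$ in the original design, and from Chevet's inequality in the Gaussian one. Estimate 4 is the law of large numbers.

For estimate 2, the trace terms in (3) contribute $o(1)$ by another variance computation. Symmetrize the remaining sum and use the Schatten $4$-norm. Expanding the trace gives, for $|c_a|\le|w_a|$ and $0<l<j$,
$$\mathbb E\Big\|\sum_a\epsilon_ac_a\,u_a^{\otimes l}\big(u_a^{\otimes(j-l)}\big)^\top\Big\|_{S_4}^4\le M+3M^2\,\mathbb E(w_1\cdot w_2)^2.$$
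This is $o(M^2)$, because $\mathbb E(w_1\cdot w_2)^2=\|\Sigma_{\nu'}\|_F^2\le\|\Sigma_{\nu'}\|_{\rm op}$. The sum appears in $N^{(j)}$ with a factor $O(M^{-1/2})$, which proves the estimate.

Let $\mathcal F$ be the closure of the set of $f_\omega$ that, for some $\nu\in\mathcal M$, satisfy
$$\|\nabla N\|^2/d\le10A^2/K,\qquad\sum_{j\ge2}2^{-j}\big(1\wedge\|N^{(j)}\|_{\rm flat}\big)\le\epsilon_d,$$
where $\epsilon_d\to0$ slowly. This sequence is tame.

Fix the design and $\nu$. By Markov's inequality, with probability at least $1/2$ the sample $f_\omega$ lies in $\mathcal F$ and satisfies estimate 4 and estimate 3 up to a factor $10$. These $\omega$ have $\Lambda^{\otimes M}$-measure at least $e^{-C_{t,K}n}$.

For any of our objectives, define
$$\Phi=-\frac1{\beta n}\log\int_{f_\omega\in\mathcal F}e^{-\beta nL(f_\omega)}\,d\Lambda^{\otimes M}.$$
It is at least the infimum over $\mathcal F$. Take $t$ small, then $K$ large, then $\beta$ large. For the objectives $L_\ell$ and $L^G$, the estimates above give $\mathbb E\Phi\le\mathbb E\inf_{\mathcal M}+\epsilon/2$.

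**Swapping.** It remains to show that $\mathbb E\Phi$ is asymptotically the same under both designs. Swapping one sample changes it by $(\beta n)^{-1}\mathbb E[\log U-\log U']$, where
$$U=\int e^{-\beta\ell(z-h(x))}d\pi(h),\qquad U'=\int e^{-\beta\ell(z-G(h))}d\pi(h).$$
Here $\pi$ is a probability measure on $\mathcal F-f^*$ determined by the other samples.

The variables $U,U'$ are bounded. By Lemma 2 their moments agree asymptotically, uniformly in $\pi$. Jensen's inequality gives $-\log U\le\beta\int\ell(z-h(x))\,d\pi$, which is asymptotically uniformly integrable by Lemma 2. The same holds for $U'$. Hence $\mathbb E\log U-\mathbb E\log U'\to0$ uniformly, and we sum over the $n$ swaps. ∎

### 5.2 Completing the proof of Proposition 2

By the reduction above we may take $f^*=\zeta$. We use the Gaussian min–max theorem [Gor88, TOH15] in the following form.

Let $\ell(t)=\max_{u\in I}(ut-\ell^\circ(u))$, with $I$ a closed interval and $\ell^\circ$ continuous. Let $X$ be the infimum of $L_\ell^G$ over a compact set of measures. Over the same set, with $h=f_\nu-\zeta$ and $g\sim N(0,I_n)$, let
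$$Y=\inf_\nu\max_{u\in I^n}\frac1n\Big[u\cdot\big(z+\sqrt{\mathrm{Var}\,h}\;g\big)-|u|\,G(h)-\sum_i\ell^\circ(u_i)\Big]+P(\nu).$$
Then $\mathbb P(X<t)\le2\mathbb P(Y\le t)$. If the set and $\ell^\circ$ are convex, then also $\mathbb P(X>t)\le2\mathbb P(Y\ge t)$. The finite-dimensional theorem extends to this setting by truncating the degree, using Lemma 1.

For the square loss on a tame set, $Y=\inf\tilde L+o_P(1)$.

**The value $v$.** Choose $A$ and $K$ large, and let $\mathcal M_0=\{\nu:\|f_\nu\|\le K\}$. Whp $\rho\le C$ on $\mathcal M_0$. Replace $t_+^2/2$ by its tangent line beyond $C$, which leaves $\tilde L$ unchanged whp.

The modified objective is $C/\sqrt n$-Lipschitz in $G$ and $C$-Lipschitz in $\zeta$. It is therefore stable, by Gaussian concentration and Definition 2. Let $v$ be the expectation of its minimum.

**Proof of (a).** Let $\chi$ be continuous and even, with $\mathbf 1_{[-2\eta,2\eta]}\le\chi\le\mathbf 1_{[-3\eta,3\eta]}$. For large $T$, put
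$$\ell(t)=\max_{|u|\le T}\Big(ut-\frac{u^2}2-\frac{\eta^2}2\chi(u)\Big).$$
This loss is even, convex, Lipschitz and bounded below. It satisfies $\ell(t)\le\frac12t^2-\frac12\eta^2\mathbf 1_{|t|\le\eta}$. By Lemma 4, it suffices to prove that $L_\ell\ge v-C\eta^3$ whp on
$$\mathcal M_1=\{\nu:\|f_\nu\|_{L^{3/2}}\le K\}.$$

First we check that $L_\ell$ is stable on $\mathcal M_1$. Add a constant to make $\ell\ge0$, and condition on $\zeta$. Let $m=\inf(L_\ell+\Gamma)$, and let $m_i$ be the same infimum without the $i$-th term. Testing a minimizer for $m_i$ on the $i$-th sample shows that $n(m-m_i)\ge0$ has bounded $3/2$-moment given the other samples.

The Doob martingale of $nm$ thus has increments $D_i-\mathbb E_{i-1}D_i$, with $D_i\ge0$ and $\mathbb E_{i-1}D_i^{3/2}\le C$. The inequality $e^{-x}\le1-x+x^{3/2}$ for $x\ge0$ yields
$$\mathbb P\big(m\le\mathbb E[m\mid\zeta]-\delta\ \big|\ \zeta\big)\le e^{-c\delta^3n}.$$
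Integrating this bound also controls the mean absolute deviation. Finally, $\mathbb E[m\mid\zeta]$ is Lipschitz in $\zeta$, so Definition 2 gives stability.

Apply Theorem 3, and then Lemma 7 conditionally on $\zeta$. It remains to bound $L^G_\ell$ from below on a tame set $\mathcal F\subset2\mathcal K$.

In $Y$, choose $u_i$ to be $\tilde\rho\,(z_i+\|h\|g_i)/\tau(f)$ clipped to $[-T,T]$. The law of large numbers holds uniformly in the two bounded parameters $\tilde\rho$ and $\|h\|$. It gives
$$Y\ge\inf_{\mathcal F}\Big[\rho_1\tau(f)-\rho_2\frac{G(f)}{\sqrt n}-\frac{\rho_2^2}2+\frac\lambda{\sqrt n}\mathbf W(f)\Big]-\frac{\eta^2}2\,\mathbb P_Z(|\tilde\rho Z|\le3\eta)-o_P(1),$$
where $\rho_1,\rho_2\to\tilde\rho$ as $T\to\infty$.

Whp $|G(f)|\le C\sqrt n$ on $2\mathcal K$ and $\tilde\rho\ge c$. So only functions with $\tau(f)$ below a constant independent of $T$ can make the bracket smaller than $v$. For large $T$, inequality (4) now gives $Y\ge v-C\eta^3$ whp. This proves (a).

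**Proof of (b).** Let $\Delta$ be a median of $\|\tilde f-\zeta\|$ given $\zeta$. Consider the two subsets of $\mathcal M_0$ defined by $\|f_\nu-\zeta\|\ge\Delta+\epsilon$ and by $\|f_\nu-\zeta\|\le\Delta-\epsilon$.

By (5), the infimum of $\tilde L$ over either one exceeds $v+c\epsilon^2$ with conditional probability at least $1/2-o_P(1)$. By Gaussian concentration, it exceeds $v+c\epsilon^2/2$ whp. In particular, $\|\tilde f-\zeta\|=\Delta+o_P(1)$.

For $\delta\ll\epsilon^2$, Theorem 3 gives a tame convex $\mathcal M$ with $\inf_{\mathcal M}\tilde L\le v+\delta$ whp. The two halves of the min–max theorem show that, whp, $\inf_{\mathcal M}L^G\le v+2\delta$ and this infimum is attained in
$$\mathcal M'=\big\{\nu\in\mathcal M:\big|\|f_\nu-\zeta\|-\Delta\big|\le\epsilon\big\}.$$
The infimum over $\mathcal M'$ is dominated by the value at a fixed point, so the bound also holds in conditional expectation up to $o_P(1)$.

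Lemma 7 applied to $\mathcal M'$ gives $\mathcal F$ with $\mathbb E[\min_{\mathcal F}L\mid\zeta]\le v+2\epsilon$ whp. Together with (a), this proves (b) after rescaling $\epsilon$. ∎

## 6 The Gibbs network

In this section $k\ge3$ and $n/N_k\to\alpha$. Let $Z_j(u)$ be the unit zonal harmonic with pole $u$, so that $\langle Z_j(u),Z_j(u')\rangle=Q_j(u\cdot u')$. The Gegenbauer polynomials $Q_j$ satisfy
$$Q_j(t)=\sum_{i\ge0}O_j(d^{-i})\,t^{j-2i},\qquad\sup_{j\ge2k}|Q_j(t)|\le C(t^2+1/d)^k.\tag{8}$$
Both follow from Laplace's formula $Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega_1)^j$, with $\omega$ uniform on $\mathbb S^{d-2}$.

Put $\psi_{u,b}(x)=\mathrm{ReLU}(u\cdot x+b/\sqrt d)$. For fixed $b$, its weight is at most $1+o(1)$, and
$$\sqrt d\,\psi_{u,b}=\sum_ja_{j,d}(b)Z_j(u),\qquad a_{j,d}(b)\to a_j(b),\qquad\sum_{j\ge1}a_{j,d}(b)^2\le2.$$

**Lemma 8.** *The variable $\sup_{\psi\in\mathcal D}[pG(\Pi_k\psi)+qG(\Pi_{>k}\psi)]$ converges in mean square to $\mathcal E_k(p,q)$.*

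*Proof.* By the Dudley bound of Lemma 1, we may make three simplifications at arbitrarily small cost. We truncate the degree. We discard large $|b|$, for which $\sqrt d\,\|\Pi_{\ge2}\psi_{u,b}\|$ is small. We restrict $b$ to a finite grid.

By (3) and the same bound, we may then replace $Z_j(u)$ by $u^{\otimes j}$. A Gaussian field $H$ on $\mathbb S$ with polynomial covariance $\xi(u\cdot u')$ satisfies $d^{-1/2}\max H\to\mathcal Q(\xi)$ [CS17, JT17]; see also [HS23, Theorem 2.1]. Gaussian concentration concludes the proof. ∎

Lemma 8 bounds the weight from below. The next result attains that bound with a network whose high-degree part fits the noise while vanishing in $L^2$.

**Proposition 3.** *For every $(e_1,e_2)\in\mathbb R^2$ there is a random $f$ with $\mathbf W(f)\le\mathcal N_k(e_1,e_2)\sqrt n$ such that, in probability,*
$$\Big\|f-\frac{e_1\sqrt n}{N_k}g_k\Big\|\to0,\qquad\frac{G(\Pi_{>k}f)}{\sqrt n}\to e_2.$$

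*Proof of Theorem 2.* The proof of Lemma 3 applies to (2). It shows that the minimizer is unique and that the bracket is positive there.

We may take $f^*=\kappa g'/\|g'\|$, where $g'$ is an independent copy of $g_k$. For $f$ in a sublevel set of $\tilde L$, put
$$t_1=\frac{\langle f,g'\rangle}{\|g'\|},\qquad t_2=\frac{\langle f,g_k\rangle}{\|g_k\|},\qquad t_3=\frac{G(\Pi_{>k}f)}{\sqrt n}.$$
Let $f^\perp$ be the part of $f$ orthogonal to $g'$ and $g_k$. The harmonics of degree below $k$ have dimension $o(n)$. So, up to uniform errors $o_P(1)$,
$$\|f-f^*\|^2=(\kappa-t_1)^2+t_2^2+\|f^\perp\|^2,\qquad\frac{G(f)}{\sqrt n}=\frac{t_2}{\sqrt\alpha}+t_3.$$

Apply Lemma 8 with $g_k$ replaced by $g'\cos\theta+g_k\sin\theta$, over a finite net of $(\theta,p,q)$. This gives
$$\frac{\mathbf W(f)}{\sqrt n}\ge\mathcal N_k\Big(\sqrt{(t_1^2+t_2^2)/\alpha},\,t_3\Big)-o_P(1).$$
Proposition 3, with the same replacement, attains equality for any given $t$, with $\|f^\perp\|\to0$.

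Hence $\min\tilde L$ converges to the minimum of (2). The coordinates of $\tilde f$ converge to its minimizer, and $\|\tilde f^\perp\|\to0$. Theorem 1 concludes the proof. ∎

### 6.1 Averaging a Gibbs measure over noise

Fix $D$ and $\beta$, and let the coefficients $\gamma_j$ be bounded. Consider
$$H_g(u)=\sum_{j=k}^D\gamma_j\langle g_j,Z_j(u)\rangle,$$
which has covariance $\xi=\sum\gamma_j^2Q_j$. Let $\mu_g$ be the probability measure on $\mathbb S$ with density proportional to $e^{\beta\sqrt dH_g}$.

For fixed $s\in(0,1)$, let $\bar\mu$ be the average of $\mu_{\sqrt s\,g+\sqrt{1-s}\,\tilde g}$ over an independent copy $\tilde g$ of $g$. Put $U_j=\int Z_j\,d\bar\mu$.

**Lemma 9.** *We have $\sup_{j>k}\mathbb E\|U_j\|^2=o(d^{1-k})$ and $\mathbb E\operatorname{dist}(U_k,\mathbb Rg_k)^2=o(d^{1-k})$.*

*Proof.* Let $g,g'$ have correlation $s$. Draw replicas $u_i\sim\mu_g$ and $u_i'\sim\mu_{g'}$, and put $R_{il}=u_i\cdot u_l'$. Then $\mathbb E\|U_j\|^2=\mathbb EQ_j(R_{11})$.

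**An identity.** Let $X$ range over the elementary antisymmetric matrices $e_ae_b^\top-e_be_a^\top$, $a<b$. Let $D_X$ differentiate along the rotation $e^{tX}$ of all unprimed replicas. Set
$$\mathcal L=-\sum_XD_X^2,\qquad\Gamma(\phi,\phi')=\sum_XD_X\phi\,D_X\phi'.$$
Direct computation gives
$$\mathcal LQ_j(R_{il})=j(j+d-2)Q_j(R_{il}),$$
$$\Gamma(R_{il},R_{ab})=(u_i\cdot u_a)(u_l'\cdot u_b')-R_{ib}R_{al}\in[-1,1].$$

Let $\phi$ depend on $r$ replicas of each kind. Put $c_1=\dots=c_r=1$ and $c_{r+1}=-r$. We claim that
$$\mathbb E\,\mathcal L\phi=s\beta^2d\sum_{i,l\le r+1}c_ic_l\,\mathbb E\,\Gamma\big(\phi,\xi(R_{il})\big).\tag{9}$$

Let $F(g,g')$ be the Gibbs average of $D_X\phi$, and let $\mathbf X$ be the antisymmetric matrix by which $X$ acts on $g$. Rotating $g$ rotates $\mu_g$, so $\mathbb ED_X^2\phi=\mathbb E[\mathbf Xg\cdot\nabla_gF]$.

Integrate by parts. Terms with two derivatives in $g$ cancel by antisymmetry, leaving $s\sum_{a,b}\mathbf X_{ab}\,\mathbb E\,\partial_{g_a}\partial_{g_b'}F$. Differentiating the Gibbs weights turns this into
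$$-s\beta^2d\sum_{i,l}c_ic_l\,\mathbb E\big[D_X\phi\;D_X\xi(R_{il})\big].$$
Summing over $X$ gives (9).

**Moments.** Put $M_p=\mathbb E|R_{11}|^p$. Since $k\ge3$, (8) gives $|\xi'(t)|\le C(t^2+1/d)$. Apply (9) to $R_{11}^{2m}$ and use Hölder's inequality:
$$M_{2m}\le\frac{C_m}dM_{2m-2}+C_0sM_{2m+1}.\tag{10}$$
Here $C_0\ge1$ depends on neither $m$ nor $s$. For $s\le s_0=1/(2C_0)$, induction gives $M_{2m}=O(d^{-m})$.

For $s>s_0$, write $s=s_0^\theta$ with $0<\theta<1$. The Hermite expansion of $g\mapsto\int u^{\otimes2m}d\mu_g$ shows that $M_{2m}$ is a power series in $s$ with nonnegative coefficients of sum at most one. By Jensen's inequality,
$$M_{2m}(s)\le M_{2m}(s_0)^\theta=O(d^{-\theta m})\quad\text{for every }m.$$
Thus $\mathbb P(|R_{11}|>s_0)$ decays faster than any power of $d$. On the complementary event, the last term of (10) is absorbed by the left side. Induction gives $M_p=O(d^{-p/2})$ for all $p$.

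**Degrees above $k$.** By (8), (9) and the moment bound, $\mathbb EQ_j(R_{11})=O(d^{1-(j+k)/2})$ for each fixed $j\ge1$. For $j\ge2k$, (8) gives $O(d^{-k})$ uniformly. This proves the first assertion.

**Degree $k$.** Let $\mathbb E^\circ$ denote expectation after an independent Haar rotation of the unprimed replicas. Let $\phi$ be a monomial in all the overlaps, of degree $j$ in the cross overlaps $R_{il}$. We claim that
$$\mathbb E\phi-\mathbb E^\circ\phi=O(d^{-(j+1)/2}).\tag{11}$$

For $j=0$ the difference vanishes. Otherwise $\mathcal L\phi=j(d-1)\phi+\phi_1+\phi_2$, where $\phi_1,\phi_2$ have bounded coefficients and cross degrees $j-2$ and $j$. We have $\mathbb E^\circ\mathcal L\phi=0$, while (9) gives $\mathbb E\mathcal L\phi=O(d^{-(j-1)/2})$. Both expectations of $\phi_2$ are $O(d^{-j/2})$. So (11) follows by induction.

Apply (9) to $Q_k(R_{11})$. By (8) and (11), replacing $\mathbb E$ by $\mathbb E^\circ$ changes each expectation on the right by $O(d^{1/2-k})$. Integration by parts on the rotation group and Schur orthogonality give
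$$\mathbb E^\circ\Gamma\big(Q_k(R_{11}),\xi(R_{il})\big)=\frac{k(k+d-2)\gamma_k^2}{N_k}\,\mathbb E\big[Q_k(u_1\cdot u_i)\,Q_k(u_1'\cdot u_l')\big].$$

Let $\chi(g)$ be the Gibbs average of $1-Q_k(u_1\cdot u_2)$, averaged over noise as in the definition of $\bar\mu$. Put $\vartheta=\beta\gamma_k\sqrt{sd}$. We have shown that
$$\mathbb E\|U_k\|^2=\vartheta^2\,\mathbb E\chi^2/N_k+o(d^{1-k}).$$

On the other hand, $\operatorname{div}_{g_k}U_k=\vartheta\chi$. Also $|\nabla\chi|\le C$, because $\chi$ is a Gaussian smoothing of a bounded function. Integration by parts gives $\mathbb E[\chi\langle U_k,g_k\rangle]=\vartheta\,\mathbb E\chi^2+o(1)$. Expanding the square, we find
$$\mathbb E\|U_k-\vartheta\chi g_k/N_k\|^2=o(d^{1-k}).\qquad∎$$

### 6.2 Completing the proof of Proposition 3

The set of $(e_1,e_2)$ that can be attained with $\mathbf W(f)\le\sqrt n$ is closed and convex. It therefore suffices to treat an exposed point of the unit ball of $\mathcal N_k$. Let $(p,q)$ expose it.

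Given $\epsilon>0$, choose $b$ and $D$ that attain $\mathcal E_k(p,q)$ up to $\epsilon$. Set $\gamma_k=p\,a_{k,d}(b)$ and $\gamma_j=q\,a_{j,d}(b)$ for $k<j\le D$. The *Gibbs network* is
$$f=\sqrt n\int\psi_{u,b}\,d\bar\mu(u),$$
rescaled by $1-o(1)$ so that $\mathbf W(f)\le\sqrt n$.

Jensen's inequality and restriction to a cap of radius $t$ give
$$\int H_g\,d\mu_g\ge\max H_g-\sup_{|u-u'|\le t}|H_g(u)-H_g(u')|-\frac{\sqrt d\log(3/t)}\beta.$$
The middle term has expectation at most $C\sqrt{td}$. Moreover $\mathbb E\int H_g\,d\bar\mu=\sqrt s\,\mathbb E\int H_g\,d\mu_g$.

Take $t$ small, $\beta$ large and $s$ close to one. The pair $(e_1',e_2')=(G(\Pi_kf),G(\Pi_{>k}f))/\sqrt n$ then satisfies
$$\mathbb E(pe_1'+qe_2')\ge\mathcal E_k(p,q)-2\epsilon.$$
Degrees above $D$ contribute zero to this expectation, by independence. Lemma 8 gives $\mathcal N_k(e_1',e_2')\le1+o(1)$, with the error vanishing in mean. Since $(e_1,e_2)$ is exposed, $(e_1',e_2')$ approaches it in probability as $d\to\infty$ and then $\epsilon\to0$.

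Because $n/d\asymp d^{k-1}$, Lemma 9 shows that $\Pi_{\ge k}f$ is within $o_P(1)$ of a multiple of $g_k$. Consider the convex function
$$J(f)=\Big\|\Pi_{\ge k}f-\frac{e_1\sqrt n}{N_k}g_k\Big\|+\Big|\frac{G(\Pi_{>k}f)}{\sqrt n}-e_2\Big|$$
on the set $\{\mathbf W(f)\le\sqrt n,\ \|\Pi_{\ge k}f\|\le K\}$, with $K$ large. We have shown that $\mathbb E\inf J\to0$.

It remains to remove the low degrees. The function $J$ is $C/\sqrt n$-Lipschitz in $G$, hence stable, and its law has the required symmetries. The set $\Pi_{<k}\mathcal K$ is covered by $\exp(Cd^{k-1}\log n)=e^{o(n)}$ balls of radius $1/n$. By Lemma 5, we may impose $\|\Pi_{<k}f\|\le1/n$ at a cost $o(1)$. ∎

## References

- [Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- [BCNPS25] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. Preprint, 2025.
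- [BELM20] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- [BLVDM06] Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, P. Marcotte. Convex neural networks. NIPS 18, 2006.
- [BM12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.
- [BS26] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
- [Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- [CS17] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys., 2017.
- [DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.
- [Eld20] R. Eldan. A simple approach to chaos for $p$-spin models. arXiv:2004.14885.
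- [ETZK25] V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. Preprint, 2025.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
- [HL23] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.
- [HS23] B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
- [JT17] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. Comm. Math. Phys., 2017.
- [JVS24] N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
- [KP26] G. Kur, R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
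- [KYS23] G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
- [KZSS21] F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS, 2021.
- [LRZ20] T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT, 2020.
- [MM22] S. Mei, A. Montanari. The generalization error of random features regression. Comm. Pure Appl. Math., 2022.
- [MS22] A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.
- [MU25] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. Preprint, 2025.
- [NP05] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab., 2005.
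- [PT05] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. Séminaire de Probabilités XXXVIII, 2005.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
- [TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
- [XHMLP22] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.
- [ZBHRV17] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## Appendix A: Proof of Lemma 4

Fix $p\in(\max(q,1),2)$. We first show that $\mathbb P_x(|f|>3t)\le Ct^{-p}$ for integers $2\le t\le B$.

**A countable dictionary.** For each $l\ge1$, approximate $w$ within $2^{-l}$ and $b$ within $2^{-l}/\sqrt d$. Telescoping gives
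$$\sqrt d\,\big(\mathrm{ReLU}(w\cdot x+b)-\mathrm{ReLU}(b)\big)=\sum_{l\ge1}2^{-l}\phi_l(x).$$
Here $\phi_l$ belongs to a fixed symmetric set of size $e^{Cld}$. It satisfies $|\phi_l(x)|\le C(1+\sqrt d\,|v\cdot x|)$ for some unit vector $v$.

Hence every $f\in\mathcal K$ equals $a+AB\,\mathbb E\phi$, where $|a|\le A\sqrt n$ and $\phi$ is random, of level $l$ with probability $2^{-l}$. Form $f'$ by rounding $a$ to the nearest integer and averaging $M=\lceil B^2t^{-p}\rceil$ independent copies of $\phi$. Its expected description length is at most $C(Md+\log n)\le Cnt^{-p}$.

**Sampling error.** Whp, for all unit $v$ and integers $s\ge1$,
$$\frac1n\sum_i(\sqrt d\,|v\cdot x_i|-s)_+^2\le C(e^{-cs^2}+B^{-2}).\tag{12}$$
Indeed, the left side is convex in $v$. So it suffices to check the $5^d$ vertices of a polytope lying between the balls of radius $1$ and $2$, and only $s\le2\sqrt d$. At each vertex, the square root of the left side is $2/B$-Lipschitz in the sample. Concentration on products of spheres gives (12). The same bound holds for the population measure.

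Take $s=\lceil t^{(2-p)/4}\rceil$. Split $\phi$ into a part bounded by $Cs$ and a part bounded by $C(\sqrt d\,|v\cdot x|-s)_+$. Apply Hoeffding's inequality to the first and Chebyshev's to the second. Whether $x$ is drawn from the sample or from the population,
$$\mathbb P(|f(x)-f'(x)|>t)\le2e^{-ct^{2-p}/s^2}+Ct^{p-2}(e^{-cs^2}+B^{-2})\le Ct^{-p}.$$

**Conclusion.** By Chernoff's bound and a weighted union bound, whp all $t$ and $f'$ satisfy
$$\mathbb P_x(|f'|>2t)\le\frac2n\#\{i:|f'(x_i)|>2t\}+\frac Cn\big(\mathrm{length}(f')+\log n\big).$$
Average over $f'$, and use the sampling error bound together with $\|f\|_n\le A$. This gives the claimed tail estimate.

In particular, the median of $|f|$ is bounded. Since $f$ is $A\sqrt n$-Lipschitz, Lévy's inequality gives, for $t>B$,
$$\mathbb P_x(|f|>3t)\le C\min(B^{-p},e^{-ct^2/B^2}).$$
Integrating the two tail bounds gives $\mathbb E_x|f|^q\le C$. ∎

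## Appendix B: Admissible targets

**Type (A).** Take $\zeta=0$. A fixed Lipschitz function of finitely many coordinates of $\sqrt d\,x$ is within $\epsilon$ of a network of weight $C_\epsilon\sqrt d=o(\sqrt n)$, by universal approximation.

**Type (B).** Let $\zeta$ be the random harmonic. Concentration follows from Lévy's inequality in dimension $N_k\ge cn$. For fixed unit $P,Q$, the variable $\langle\zeta^{(k)},P\otimes Q\rangle$ is sub-Gaussian with variance $O(1/N_k)$. Such pairs have a net of size $e^{Cd^{k-1}}$, so $\zeta$ is tame.

**Type (C).** Write $\mathrm{ReLU}(t)=t/2+|t|/2$. The linear part of the teacher has weight $O_P(\sqrt d)$ and serves as $f_0$. The remainder is
$$\zeta_U=\tfrac12\sqrt{d/m}\,\sum_\ell(-1)^\ell|u_\ell\cdot x|,$$
where $U$ is the matrix with rows $u_\ell$. It has weight at most $\sqrt{md}=O(\sqrt n)$, and its law has the required symmetries. Condition on the invariant event $\|U\|_{\rm op}\le C$, which holds whp.

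Let $c_j$ be the Hermite coefficients of $|t|/2$. By homogeneity, norms can be computed under the Gaussian measure, so
$$\|\zeta_U-\zeta_{U'}\|^2=\sum_{j\ge2}\frac{c_j^2}m\Big\|\sum_\ell(-1)^\ell\big(u_\ell^{\otimes j}-u_\ell'^{\otimes j}\big)\Big\|^2.$$
Telescope each difference and use $\|\sum u_\ell\otimes T_\ell\|^2\le\|U\|_{\rm op}^2\sum\|T_\ell\|^2$. This gives
$$\|\zeta_U-\zeta_{U'}\|^2\le C\sum_{j\ge2}c_j^2\min\Big(1,\frac{j^2\|U-U'\|_F^2}m\Big).$$
The same inequality gives $\|\zeta_U\|\le C$.

Thus $\zeta_U$ is a uniformly continuous function of $U/\sqrt m$. Concentration on products of spheres yields the bound of Definition 2 at speed $md\asymp n$. In particular $\zeta_U$ is rigid, and Proposition 1 shows that it is tame. ∎
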